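\documentclass[journal]{IEEEtran}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}
\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}

\newcommand{\tA}{\tilde{A}}
\newcommand{\tB}{\tilde{B}}
\newcommand{\tC}{\tilde{C}}
\newcommand{\tG}{\tilde{G}}
\newcommand{\tR}{\tilde{R}}
\newcommand{\tS}{\tilde{S}}
\newcommand{\uc}{\tilde{\Sigma}_{uc}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\title{A Sharp Threshold for Supervisor Reduction in Simulation-Equivalence Control of Fuzzy Discrete Event Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the simulation-equivalence control of max-min fuzzy discrete event systems (FDESs), every achievable specification with $n$ states has a supervisor with $n+1$ states, which is essentially a copy of the specification. However, a much smaller supervisor may exist. In this paper, we determine how small the optimal supervisor must be before an efficient algorithm can be guaranteed to improve on the copy. Suppose that the specification and the uncontrollability function use at most $k$ positive degrees. First, we show that if some supervisor has fewer than $\log_{k+1}n$ states, then one with $n-1$ states can be found in polynomial time. Then we prove that the leading constant is optimal. For every $\varepsilon>0$, it is NP-hard to distinguish instances in which $(1+\varepsilon)\log_{k+1}n+O_{\varepsilon}(1)$ states suffice from instances in which every supervisor needs $n$ states. This holds for every efficiently computable $k=k(n)$ between $1$ and $n$, even if the plant and the specification are deterministic. Moreover, for range control we show that the best polynomial-time approximation ratio for the number of supervisor states is asymptotically $n/2$, unless $\mathrm{P}=\mathrm{NP}$, where $n$ refers to the lower specification. Supervisors may be nondeterministic throughout. In the hardness results the event set is part of the input, and the plant is polynomially larger than the specification.
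\end{abstract}

\section{Introduction}

\IEEEPARstart{D}{iscrete} event systems (DESs) are controlled, in the framework of Ramadge and Wonham \cite{RW}, by a second automaton that runs in parallel with the plant and restricts its events. This automaton, the supervisor, has to be stored, inspected and executed. Its number of states is therefore a basic measure of the quality of a design.

Lin and Ying \cite{LY} introduced fuzzy discrete event systems (FDESs), in which states and transitions hold to a degree. Their control for language equivalence is due to Qiu \cite{Qiu} and to Cao and Ying \cite{CY}. Extending the crisp theory of Zhou and Kumar \cite{ZK}, Deng and Qiu \cite{DQ} solved the control problem for fuzzy simulation equivalence. They add one state to the specification $\tR$ and prove that the resulting automaton $\tR^{+}$ is a supervisor whenever any supervisor exists. The same construction solves range control, where the controlled system has to lie between two specifications.

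The construction never looks at the plant. It thus copies all of $\tR$, including whatever the plant already guarantees, and its output can be far larger than necessary. We ask how far an efficient algorithm can improve on it.

Related minimization problems have a long history. Vaz and Wonham \cite{VW} initiated the reduction of crisp deterministic supervisors, and Su and Wonham \cite{SW} proved that finding a smallest one is NP-hard. Pfleeger \cite{Pf} had proved the same for incompletely specified machines. For the smallest automaton consistent with a sample of size $z$, the inapproximability theorem of Pitt and Warmuth \cite{PW} was strengthened by Chalermsook, Laekhanukit and Nanongkai \cite{CLN}. Their gap is $z^{\varepsilon}$ against $z^{1-\varepsilon}$ for deterministic automata, and against $z^{1/2-\varepsilon}$ for nondeterministic ones. Gramlich and Schnitger \cite{GS} showed that $n$-state nondeterministic automata cannot be minimized within a factor $o(n)$ unless $\mathrm{P}=\mathrm{PSPACE}$, and Li and Qiu \cite{LQ} studied the minimization of fuzzy automata. These last two works concern language equivalence, for which even checking a candidate is hard. For simulation equivalence a candidate can be checked in polynomial time, and a crisp system without a plant can be minimized in polynomial time \cite{BG}.

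To our knowledge, none of the earlier results says when a supervisor for simulation equivalence, crisp or fuzzy, can be reduced efficiently. We show that the answer is governed by the number of membership degrees. Let $n$ be the number of states of the (lower) specification, and let $k$ bound the number of positive degrees in this specification and in the uncontrollability function. Our contributions are the following.

\begin{enumerate}
\item In Section III, we give a polynomial-time algorithm that returns a supervisor with $n-1$ states whenever the optimum is below $\log_{k+1}n$ (Theorem \ref{thm:easy}).
\item In Section IV, we prove the main result, a matching lower bound (Theorem \ref{thm:hard}). For every efficiently computable $k=k(n)\le n$, it is NP-hard to tell whether the optimum is at most $(1+\varepsilon)\log_{k+1}n+O_\varepsilon(1)$ or exactly $n$. So, just above the threshold, no efficient algorithm is guaranteed to save one state of the specification, unless $\mathrm{P}=\mathrm{NP}$. For crisp systems the threshold is $\log_2 n$. With $n^{\delta}$ degrees, the problem is hard already when a constant number of states suffices.
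\item We also show that, even far below the threshold, saving a constant fraction of the states is NP-hard (Theorem \ref{thm:ratio}). Unless $\mathrm{P}=\mathrm{NP}$, the best approximation ratio is asymptotically $n/2$ for range control, and lies asymptotically between $n/3$ and $n/2$ for a single specification.
\end{enumerate}

We measure against $n$ because it determines the size of the supervisor of \cite{DQ}. In our hard instances the plant and the event set are polynomially larger than $n$, so the ratios are not ratios in the total input length, as those of \cite{CLN} are.

Section II fixes the model, and Section V lists some remaining questions. The proof of a combinatorial proposition is given in the Appendix.

\section{Fuzzy Discrete Event Systems and Their Supervisors}

We recall the setting of \cite{DQ}, writing its matrix conditions entry by entry. All automata of a control problem have the same finite event set $\tilde\Sigma$. They are given explicitly, with rational degrees.

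\begin{definition}
A \emph{fuzzy automaton} $\tA$ consists of a finite set $X$ of states, initial degrees $a_0:X\to[0,1]$, marked degrees $a_m:X\to[0,1]$, and transition degrees $\sigma_A:X\times X\to[0,1]$ for each $\sigma\in\tilde\Sigma$. It is \emph{crisp} if all degrees are $0$ or $1$. It is \emph{deterministic} if $a_0$ is the indicator of one state and each row of each $\sigma_A$ has at most one positive entry.
\end{definition}

The parallel composition $\tA\|\tB$ has pairs of states as its states. Each of its degrees is the minimum of the two corresponding degrees. When we describe an automaton, the words ``initial'' and ``marked'' mean degree $1$, and all degrees not mentioned are $0$.

\begin{definition}
We write $\tA\subseteq_\phi\tB$, or $\tA\subseteq\tB$, if the fuzzy relation $\phi$ between their states satisfies, for all $x,x',y,\sigma$,
\begin{gather}
a_0(x)\le\max_{y'}\min\{b_0(y'),\phi(x,y')\},\label{s1}\\
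\min\{a_m(x),\phi(x,y)\}\le b_m(y),\label{s2}
\end{gather}
\begin{multline}
\min\{\phi(x,y),\sigma_A(x,x')\}\\
\le\max_{y'}\min\{\sigma_B(y,y'),\phi(x',y')\}.\label{s3}
\end{multline}
Such a $\phi$ is a \emph{fuzzy simulation}.
\end{definition}

Whether $\tA\subseteq\tB$ can be decided in polynomial time (cf.\ \cite{CIJD}). Start from $\phi\equiv1$. While (\ref{s2}) or (\ref{s3}) is violated, lower $\phi(x,y)$ to the right-hand side, which is one of the input degrees. Finally, test (\ref{s1}).

For $\theta>0$, a \emph{$\theta$-run} is a path whose initial degree and transition degrees are at least $\theta$. It is \emph{marked} if its last state has marked degree at least $\theta$. Induction on the length of the run gives the following lemma.

\begin{lemma}\label{lem:run}
Let $\tA\subseteq_\phi\tB$. For each $\theta$-run of $\tA$ ending in $x$, there is a $\theta$-run of $\tB$ on the same word ending in some $y$ with $\phi(x,y)\ge\theta$. If the first run is marked, so is the second.
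\end{lemma}

\begin{definition}
A \emph{range instance} consists of a plant $\tG$, specifications $\tR_1\subseteq\tR_2$, and an uncontrollability function $\uc:\tilde\Sigma\to[0,1]$. It is a \emph{target instance} if $\tR_1=\tR_2$. A fuzzy automaton $\tS$ is \emph{compatible} if $\max_{y'}\sigma_S(y,y')\ge\uc(\sigma)$ for all $y$ and $\sigma$. It is a \emph{supervisor} if it is compatible and
\[
\tR_1\subseteq\tG\|\tS\subseteq\tR_2 .
\]
If a supervisor exists, the instance is \emph{solvable}, and $\opt$ denotes the least number of states of a supervisor. The number of states of $\tR_1$ is denoted by $n$.
\end{definition}

The automaton $\tR^{+}$ is obtained from $\tR$ by adding a state $q^+$ that is neither initial nor marked. For each $\sigma$, a transition of degree $\uc(\sigma)$ leads to $q^+$ from $q^+$ itself and from every state whose $\sigma$-transitions all have smaller degree. We use the following results, which are Propositions 1, 4 and 5, Lemmas 3 and 4, and Theorem 2 of \cite{DQ}.

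\begin{proposition}\label{prop:DQ}
\begin{enumerate}
\item The relation $\subseteq$ is a preorder.
\item $\tC\subseteq\tA\|\tB$ if and only if $\tC\subseteq\tA$ and $\tC\subseteq\tB$. Hence $\|$ is monotone in each argument.
\item $\tR^+$ is compatible and $\tR\subseteq\tR^+$. If $\tS$ is compatible and $\tR\subseteq\tS$, then $\tR^+\subseteq\tS$.
\item If an instance is solvable, then $\tR_1^+$ is a supervisor.
\end{enumerate}
\end{proposition}

Thus $\opt\le n+1$. When $\uc\equiv0$, the state $q^+$ is isolated, and $\opt\le n$.

\section{Supervisor Reduction Below the Threshold}

In this section, we show that a sufficiently small supervisor forces some states of $\tR_1^+$ to be mergeable. For a partition $\pi$ of the states of $\tA$, the \emph{quotient} $\tA/\pi$ has the classes as its states, and each of its degrees is the maximum over all representatives. The membership relation shows that $\tA\subseteq\tA/\pi$. A quotient of a compatible automaton is compatible.

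The next lemma combines the usual subset argument with a rounding step. The latter is a downward counterpart of \cite[Lemma 1]{DQ} that uses the degrees of only one of the two automata.

\begin{lemma}\label{lem:quot}
Let $\tA\subseteq\tB$, where $\tA$ has at most $k$ positive degrees and $\tB$ has $s$ states. Then there is a partition $\pi_0$ of the states of $\tA$ into at most $(k+1)^s$ classes such that $\tA/\pi\subseteq\tB$ for every refinement $\pi$ of $\pi_0$.
\end{lemma}
\begin{IEEEproof}
Let $\tA\subseteq_\phi\tB$. Let $\rho$ round a number down to the nearest degree of $\tA$ or to $0$. The map $\rho$ commutes with $\max$ and $\min$, fixes the degrees of $\tA$, and does not increase those of $\tB$. Applying it to (\ref{s1})--(\ref{s3}) shows that $\psi=\rho\circ\phi$ is again a fuzzy simulation.

Let $\pi_0$ group the states $x$ by their rows $\psi(x,\cdot)$. There are at most $(k+1)^s$ rows. For a refinement $\pi$, give each class the common row of its members. In each of (\ref{s1})--(\ref{s3}) for $\tA/\pi$, the left-hand side is a maximum over representatives, and the right-hand side does not depend on the representatives. Hence the inequalities hold.
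\end{IEEEproof}

\begin{algorithm}\label{alg}
Given a solvable instance, consider all partitions $\pi$ of the $n+1$ states of $\tR_1^+$ into $n-1$ classes. Return the first quotient that satisfies $\tG\|(\tR_1^+/\pi)\subseteq\tR_2$. If there is none, return $\tR_1^+$.
\end{algorithm}

\begin{theorem}\label{thm:easy}
On a solvable instance, Algorithm \ref{alg} runs in polynomial time and returns a supervisor. If $\tR_1$ and $\uc$ together have at most $k\ge1$ positive degrees and
\[
\opt<\log_{k+1}n,
\]
then this supervisor has $n-1$ states.
\end{theorem}
\begin{IEEEproof}
There are $O(n^4)$ partitions to consider. Every quotient of $\tR_1^+$ is compatible and simulates $\tR_1$, and solvability gives $\tR_1\subseteq\tG$. By Proposition \ref{prop:DQ}, the output is a supervisor.

Let $\tS$ be a supervisor with $s<\log_{k+1}n$ states, so that $(k+1)^s\le n-1$. We have $\tR_1^+\subseteq\tS$. By Lemma \ref{lem:quot}, some partition $\pi$ with exactly $n-1$ classes satisfies $\tR_1^+/\pi\subseteq\tS$. Then $\tG\|(\tR_1^+/\pi)\subseteq\tG\|\tS\subseteq\tR_2$.
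\end{IEEEproof}

We also record a simple approximation guarantee, which will turn out to be asymptotically optimal.

\begin{proposition}\label{prop:half}
For a solvable instance, a supervisor with at most $\frac{n+1}{2}\,\opt$ states can be found in polynomial time.
\end{proposition}
\begin{IEEEproof}
If $\opt\ge2$, then $\tR_1^+$ will do. It remains to find a one-state supervisor when there is one. Let $q_0,q_m,\sigma_R$ be the degrees of $\tR_1$. Let $d(r)$ be the largest $\theta$ such that a $\theta$-run of $\tR_1$ ends in $r$, or $0$ if there is none. Let $\tS_0$ have one state, with initial degree $\max_r q_0(r)$, marked degree $\max_r\min\{d(r),q_m(r)\}$, and $\sigma$-loop of degree
\[
\max\Big\{\uc(\sigma),\ \max_{p,r}\min\{d(p),\sigma_R(p,r)\}\Big\}.
\]
Then $\tS_0$ is compatible and $\tR_1\subseteq_d\tS_0$.

Suppose that $\tS$ is a one-state supervisor, with $\tR_1\subseteq_\phi\tS$. Lemma \ref{lem:run} gives $\phi\ge d$. By compatibility and (\ref{s1})--(\ref{s3}), each degree of $\tS$ is at least the corresponding degree of $\tS_0$. So $\tS_0\subseteq\tS$, and $\tS_0$ is a supervisor. It therefore suffices to test $\tS_0$.
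\end{IEEEproof}

\section{Supervisor Reduction Above the Threshold}

In this section, we reduce 3SAT to the problem of saving one state. Lemma \ref{lem:quot} shows what such a reduction has to achieve. When a small supervisor exists, the states of the specification should have distinct rows in the simulation, and these rows should be almost as short as counting permits.

The construction has two parts. The first hides a satisfying assignment in a coloring of the specification states. It ensures that, for an unsatisfiable formula, only few of these states can share a supervisor state. The second uses the degrees and an expander graph to ensure that such limited sharing costs at least as many states as it saves.

\subsection{Two Combinatorial Tools}

Let $V=\Z_M^t$, where $\Z_M=\{0,\dots,M-1\}$. The elements of $V$ are called \emph{cells}. A \emph{line in direction $i$} is a set of $M$ cells that agree outside coordinate $i$. A \emph{triple} is an element $(r,u,r')$ of $V\times\Z_q\times V$ with $r\ne r'$. A set $E$ of triples \emph{touches} the cell $r$ if $r$ is the first entry of one of its members. For a coloring $h:V\to\Z_q$, let $E_h$ be the set of triples with
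\[
h(r)+u\ne h(r').
\]
We consider monotone Boolean formulas $\Phi$ with one variable for each triple. We write $\Phi(E)$ for the value of $\Phi$ when exactly the variables in $E$ are true.

\begin{proposition}\label{prop:color}
Fix integers $t,q\ge2$ and a real $\eta>0$. From a 3CNF formula $\chi$ one can compute, in polynomial time, an even number $M$, at least the length of $\chi$, and a monotone formula $\Phi$ with $\Phi(\emptyset)=0$. The number $M$ is polynomially bounded, and the following hold.
\begin{enumerate}
\item If $\chi$ is satisfiable, then $\Phi(E_h)=0$ for some coloring $h$.
\item If $\chi$ is unsatisfiable and $\Phi(E)=0$, then $E$ touches at most $\eta M$ cells of each line.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

\begin{lemma}\label{lem:exp}
For every sufficiently large even $M$, one can compute in time polynomial in $M$ fixed-point-free involutions $\mu_1,\dots,\mu_7$ of $\Z_M$ such that
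\[
\Big|\bigcup_j\mu_j(Z)\setminus Z\Big|\ge|Z|\quad\text{whenever }|Z|\le M/100 .
\]
\end{lemma}
\begin{IEEEproof}
There is a $7$-regular bipartite multigraph on $M$ vertices whose nontrivial eigenvalues have absolute value at most $2\sqrt6$ \cite{MSS}, and it can be found in deterministic polynomial time \cite{Cohen}. Split it into seven perfect matchings $\mu_j$.

Let $A$ be its adjacency matrix, and let $X$ be a subset of one side, with neighborhood $\Gamma(X)$. Tanner's argument \cite{Tanner} gives
\[
49|X|^2\le|\Gamma(X)|\,\|A1_X\|^2\le|\Gamma(X)|\Big(24|X|+\frac{50|X|^2}{M}\Big).
\]
So $|\Gamma(X)|\ge2|X|$ if $|X|\le M/100$. Applying this to the two sides of $Z$ yields $|\Gamma(Z)|\ge2|Z|$.
\end{IEEEproof}

\subsection{The Plant and the Specification}

Fix an even $t\ge2$, an integer $q\ge2$, and $0<\eta\le1/100$. Let $M$ and $\Phi$ be obtained from $\chi$ by Proposition \ref{prop:color}. By padding $\chi$, we may assume that $M$ is large. We put $\uc\equiv0$, so every automaton is compatible.

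\emph{Features.} Let $\mu_{ij}(r)$ be the cell obtained from $r$ by applying $\mu_j$ to coordinate $i$. We call it an \emph{$i$-neighbor} of $r$. Each cell $r$ has $t+14$ \emph{features} with values in $\Z_M$. They are its $t$ coordinates and the sums
\[
v_{ej}(r)=\sum_{i\equiv e\ (\mathrm{mod}\ 2)}\min\{r_i,\mu_j(r_i)\}\ \bmod M
\]
for $e\in\{0,1\}$ and $1\le j\le7$. Let $i$ have parity $e$. We say that $(i,j)$ \emph{keeps} all coordinates other than $i$, the sum $v_{ej}$, and all seven sums of the other parity. Two facts follow directly.
\begin{itemize}
\item[(F1)] The cells that agree with $r$ on all features kept by $(i,j)$ are exactly $r$ and $\mu_{ij}(r)$.
\item[(F2)] If $i$ and $i'$ have different parities, then every feature is kept by $(i,j)$ or by $(i',j')$, for any $j,j'$.
\end{itemize}
For (F1), note that the other coordinates and $v_{ej}(r)$ determine $\min\{r_i,\mu_j(r_i)\}$, and hence the pair $\{r_i,\mu_j(r_i)\}$.

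\emph{Tracks.} Let $1\le k\le M^t+1$ and $D=\{0,\frac1k,\dots,1\}$. Let $m$ be the least positive integer with
\begin{equation}
(k+1)^{m-1}\ge mM.\label{eq:m}
\end{equation}
The vectors in $D^m$ have $km+1\le(k+1)m$ possible sums, so some $M$ of them have the same sum. Use these as codewords for the elements of $\Z_M$. No codeword is entrywise below another. Since $(k+1)^m\le(k+1)^2mM$, they can be found by enumeration.

Give each feature $m$ \emph{tracks}, and add one further track $*$. Let $J$ be the set of all tracks. For a cell $r$, define $\lambda_r:J\to D$ by putting $\lambda_r(*)=1$ and writing the codeword of each feature of $r$ on the tracks of that feature. Then:
\begin{itemize}
\item[(F3)] If $\lambda_r\le\lambda_{r'}$ on the tracks of a feature, then $r$ and $r'$ agree on that feature.
\end{itemize}
Let $J_{ij}$ consist of $*$ and the tracks of the features kept by $(i,j)$.

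We arrange the tracks in $L=1+\lceil(|J|-1)/(q-1)\rceil$ rings of length $q$. That is, we identify $J$ with a subset of $\{1,\dots,L\}\times\Z_q$ such that no track has second entry $0$, and $*$ is the only track in its ring. For $\tau=(l,u)$ and $c\in\Z_q$, write $u(\tau)=u$ and $\tau+c=(l,u+c)$.

\emph{Events.} There are three kinds of events. Those of the first two kinds are called \emph{moves}. A move has a source cell, a target cell, a weight, and a map $f:J\to J$.
\begin{enumerate}
\item For all cells $p,r$ and each track $\tau$ with $\lambda_r(\tau)>0$, there is a \emph{$\tau$-reset} with source $p$, target $r$ and weight $\lambda_r(\tau)$. Its map is constantly $\tau$.
\item For each cell $p$ and each $(i,j)$, there is an \emph{$(i,j)$-transfer} with source $p$, target $\mu_{ij}(p)$ and weight $1$. Its map fixes $J_{ij}$ pointwise and sends all other tracks to $*$.
\item For each cell $r$ and each track $\tau$, there is a \emph{test} $[r,\tau]$.
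\end{enumerate}
By (F1), a move from $p$ to $r$ with weight $\delta$ and map $f$ satisfies
\begin{equation}
\min\{\lambda_p(\tau),\delta\}\le\lambda_r(f(\tau))\qquad(\tau\in J).\label{eq:move}
\end{equation}

\emph{The specification.} The states of $\tR$ are the cells and one more state $\omega$. A fixed cell $r_0$ is initial, and exactly the cells are marked. A move leads from its source to its target with degree equal to its weight, and from every other state to $\omega$ with degree $1$. The test $[r,\tau]$ always leads to $\omega$. Its degree is $1$ from $r$, and $\lambda_r(\tau)$ from every other state, including $\omega$. We denote by $\tR^-$ the result of deleting $\omega$ from $\tR$. Clearly $\tR^-\subseteq\tR$.

\emph{Positions and jumps.} Each word has a \emph{position}, which is an element of $V\times J$ or is undefined. The empty word has position $(r_0,*)$. After a $\tau$-reset with target $r$, the position is $(r,\tau)$. A transfer from $p$ to $r$ with map $f$ changes the position $(p,\tau)$ into $(r,f(\tau))$. In all other cases the new position is undefined.

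A \emph{$\tau$-jump from $r$ to $r'$} occurs when the position is $(r,\tau)$ and the next event is a move with source $r'\ne r$. This jump \emph{shows} the triple $(r,u(\tau),r')$. At position $(r,\tau)$, the automaton $\tR$ is in $r$ or in $\omega$. So it is in $\omega$ after any jump.

\emph{The detector.} We turn $\Phi$ into a complete crisp deterministic automaton that reacts to moves and to the triples they show, and ignores tests. It has two absorbing nodes, \emph{accept} and \emph{dead}, and nodes of three further kinds.
\begin{itemize}
\item An \emph{idle} node passes to its successor on any move.
\item A \emph{choice} node passes to its first successor on a move with target $r_0$, and to its second on any other move.
\item A \emph{wait} node is labeled by a triple. It passes to its successor when this triple is shown, and otherwise stays.
\end{itemize}
For a subformula $\psi$ and a node $z$, define a node $\langle\psi,z\rangle$ recursively. If $\psi$ is a variable, it is a wait node with that label and successor $z$. For the constants true and false, it is $z$ and dead, respectively. Further, $\langle\psi_1\wedge\psi_2,z\rangle=\langle\psi_1,\langle\psi_2,z\rangle\rangle$, and $\langle\psi_1\vee\psi_2,z\rangle$ is a choice node with successors $\langle\psi_1,z\rangle$ and $\langle\psi_2,z\rangle$.

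The detector starts with a chain of $|V|^2$ idle nodes leading to $\langle\Phi,\text{accept}\rangle$. Its size is polynomial. Induction on $\Phi$ gives:
\begin{itemize}
\item[(D)] $\Phi(E)=1$ if and only if the detector has a route to accept on which all wait labels belong to $E$.
\end{itemize}
A word is \emph{detected} if it takes the detector to accept. Since $\Phi(\emptyset)=0$, every detected word contains a jump.

\emph{The plant.} The \emph{monitor} is the complete crisp deterministic automaton that stores the position, the two cells of the latest $*$-jump (if any), and the node of the detector. The plant $\tG$ runs $\tR$ and the monitor side by side. It has the degrees of $\tR$, with two changes.
\begin{itemize}
\item[(G1)] If the position is $(r,\tau)$ and the latest $*$-jump was from $r$ to $r'$, then the test $[r',\tau]$ has degree $1$.
\item[(G2)] Every state whose detector node is accept is marked.
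\end{itemize}

Both $\tG$ and $\tR$ are deterministic, have degrees in $D$, and are computable in polynomial time. The changes only raise degrees, so $\tR\subseteq\tG$. Hence $\tR$ is itself a supervisor for the target instance $(\tG,\tR)$.

\subsection{A Small Supervisor for Satisfiable Formulas}

\begin{lemma}\label{lem:yes}
If $\chi$ is satisfiable, then the target instance $(\tG,\tR)$ has a supervisor with $qL+1$ states, and the range instance $(\tG,\tR^-,\tR)$ has one with $qL$ states.
\end{lemma}
\begin{IEEEproof}
Choose $h$ with $\Phi(E_h)=0$. Let $\tS$ have the states $\{1,\dots,L\}\times\Z_q$, all marked, and an unmarked state $\omega$. The initial state is $*+h(r_0)$. A move from $p$ to $r$ with map $f$ has the transitions
\[
\tau+h(p)\longrightarrow f(\tau)+h(r)\qquad(\tau\in J)
\]
and a transition from every state to $\omega$, all of degree $1$. The test $[r,\tau]$ leads to $\omega$. Its degree is $\lambda_r(\tau)$ from $\tau+h(r)$ and from $\omega$, and $1$ from all other states.

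\emph{1) $\tR\subseteq\tS$.} Put $\phi(r,\tau+h(r))=\lambda_r(\tau)$ and $\phi(\omega,\omega)=1$, and let $\phi$ be $0$ elsewhere. Conditions (\ref{s1}) and (\ref{s2}) are clear. For a move taken at its source, (\ref{s3}) follows from (\ref{eq:move}). A move taken elsewhere is answered by the transition to $\omega$.

Consider the test $[r,\tau]$. Its degree in $\tS$ is always at least $\lambda_r(\tau)$, which settles all states of $\tR$ other than $r$. At a pair $(r,y)$ with $\phi(r,y)>0$, either $y=\tau+h(r)$ and $\phi(r,y)=\lambda_r(\tau)$, or the test has degree $1$ at $y$. So (\ref{s3}) holds. It follows that $\tR\subseteq\tG\|\tS$.

\emph{2) $\tG\|\tS\subseteq\tR$.} Consider a run of $\tS$ of positive degree that ends in a state $y\ne\omega$. It never visits $\omega$, and its word consists of moves. By induction on the word, whenever the position is $(r,\tau)$, the run is in $\tau+h(r)$. At a $\tau$-jump from $r$ to $r'$, we must therefore have
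\[
\tau+h(r)=\tau'+h(r')\quad\text{for some }\tau'\in J .
\]
Since $u(\tau')\ne0$, the triple shown belongs to $E_h$. By (D), the word is not detected. Moreover, if $\tau=*$, then $\tau'=*$ and $h(r)=h(r')$.

Now relate each state of $\tG\|\tS$ that is reachable with positive degree to its $\tR$-component, with degree $1$. Only (G1) and (G2) could violate the simulation conditions. In the situation of (G1), the state of $\tS$ is $\omega$ or $\tau+h(r)=\tau+h(r')$. Thus $\tS$ limits the test to degree $\lambda_{r'}(\tau)$, which $\tR$ allows. In the situation of (G2), the state of $\tS$ is $\omega$, which is unmarked. Hence the relation is a fuzzy simulation.

\emph{3) The range instance.} Delete $\omega$ from $\tS$ to obtain $\tS^-$. The restriction of $\phi$ shows that $\tR^-\subseteq\tS^-$. Therefore $\tR^-\subseteq\tG\|\tS^-\subseteq\tG\|\tS\subseteq\tR$.
\end{IEEEproof}

The following example shows how the color is stored.

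\begin{example}
Let $q=4$, and suppose that $\lambda_r$ has the values $0.2$, $0.9$, $0.5$ on the tracks $(2,1)$, $(2,2)$, $(2,3)$. On the second ring, the row $\phi(r,\cdot)$ is
\[
[0~~0.2~~0.9~~0.5]\quad\text{or}\quad[0.5~~0~~0.2~~0.9]
\]
when $h(r)=0$ or $h(r)=1$, respectively. Let $h(p)=0$ and $h(r)=1$. A $(2,1)$-reset with target $p$ brings $\tS$ to $(2,1)$, which is the zero of the row of $r$. From there, a move with source $r$ can only lead to $\omega$. Thus the color costs one state in each ring. A separate copy of the tracks for each color would instead multiply the number of states by $q$.
\end{example}

\subsection{A Lower Bound for Unsatisfiable Formulas}

Throughout this subsection, $\chi$ is unsatisfiable. We consider an arbitrary fuzzy automaton $\tS$ with state set $Y$ such that
\[
\tR^-\subseteq_\phi\tS,\qquad\tG\|\tS\subseteq\tR,\qquad|Y|\le|V| .
\]
A detected word of moves has a marked run of positive degree in $\tG$, but it takes $\tR$ to $\omega$. By Lemma \ref{lem:run}:
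\begin{itemize}
\item[(N)] $\tS$ has no marked run of positive degree on a detected word of moves.
\end{itemize}

A \emph{pair} is an element $(r,y)\in V\times Y$ with $\phi(r,y)>0$. By (\ref{s2}), its state $y$ has positive marked degree. For a move $\sigma$ from $p$ to $r$ with weight $\delta$, draw a $\sigma$-edge from the pair $(p,y)$ to the pair $(r,y')$ if
\begin{equation}
\min\{\sigma_S(y,y'),\phi(r,y')\}\ge\min\{\phi(p,y),\delta\}.\label{eq:edge}
\end{equation}
By (\ref{s3}), each pair $(p,y)$ has an outgoing edge for each move with source $p$. By (\ref{s1}), there is a state $y_0$ of initial degree $1$ with $\phi(r_0,y_0)=1$. From now on, we consider only pairs reachable from $(r_0,y_0)$.

For a set $P$ of pairs, let $Y(P)$ be the set of states occurring in $P$. An edge is \emph{inside} $P$ if both its ends lie in $P$.

\begin{definition}
A nonempty set $P$ of pairs is \emph{recurrent} if the following conditions hold.
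\begin{enumerate}
\item Each $(p,y)\in P$ has an outgoing edge inside $P$ for each move of weight $1$ with source $p$.
\item The edges inside $P$, with their cells forgotten, form a strongly connected graph on $Y(P)$.
\end{enumerate}
A pair is \emph{fresh} in $P$ if it is the head of a reset edge inside $P$. A cell $r$ is \emph{shared} in $P$ if there are a fresh pair $(r,y)$ and a pair $(r',y)\in P$ with $r'\ne r$.
\end{definition}

\begin{lemma}\label{lem:shared}
If $P$ is recurrent, then at most $\eta M$ cells of each line are shared in $P$, and $|Y(P)|\ge(1-\eta)|V|$.
\end{lemma}
\begin{IEEEproof}
Let $E$ consist of the triples $(r,u(\tau),r')$ for which some $(r,y)$ is the head of a $\tau$-reset edge inside $P$ and $(r',y)\in P$. It touches exactly the shared cells. Suppose that $\Phi(E)=1$, and take a route as in (D). We build a run of $\tS$ whose word makes the detector follow this route.

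There are at most $|V|^2$ pairs, and a walk that has reached $P$ can be continued inside $P$. So some walk of length exactly $|V|^2$ leads from $(r_0,y_0)$ into $P$. It takes the detector through the idle chain. From then on, we keep the state of $\tS$ in $Y(P)$.

At a choice node, take a pair of $P$ containing the current state. Follow a $*$-reset edge inside $P$ whose target selects the required successor.

At a wait node labeled $(r,u(\tau),r')$, take $y$ and a $\tau$-reset edge witnessing that this triple is in $E$. By strong connectivity, walk within $Y(P)$ to the state at the tail of this edge. Follow the edge, and then follow an edge inside $P$ that leaves $(r',y)$. The last step shows the triple. We stop this walk as soon as the detector leaves the wait node.

We obtain a run of positive degree on a detected word, ending in $Y(P)$. This contradicts (N). Hence $\Phi(E)=0$, and the first claim follows from Proposition \ref{prop:color}.

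Every cell has a fresh pair, because $*$-resets have weight $1$. If the cell is not shared, the state of this pair occurs in $P$ with no other cell. This proves the second claim.
\end{IEEEproof}

Call an edge \emph{strong} if its move has weight $1$ and its tail has $\phi$-value $1$. By (\ref{eq:edge}), its head also has $\phi$-value $1$, and its transition in $\tS$ has degree $1$. Consider the graph of strong edges on the pairs reachable from $(r_0,y_0)$ by strong edges. Let $K$ be a terminal strongly connected component of this graph. Then $K$ is recurrent, and every edge of weight $1$ that starts in $K$ ends in $K$. Let $W$ be the set of pairs reachable from $K$ by arbitrary edges.

\begin{lemma}\label{lem:W}
The set $W$ is recurrent.
\end{lemma}
\begin{IEEEproof}
The first condition holds because no edge leaves $W$. Every state of $Y(W)$ is reachable from $Y(K)$. Conversely, each pair of $W$ reaches a terminal strongly connected component $K'$ of $W$, and $K'$ is recurrent. By Lemma \ref{lem:shared}, both $Y(K)$ and $Y(K')$ contain more than half of $Y$. They therefore intersect, and every state of $Y(W)$ reaches $Y(K)$.
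\end{IEEEproof}

For the rest of the subsection, assume in addition that $\phi$ is the restriction to the cells of a fuzzy simulation of $\tR$ by $\tS$.

\begin{definition}
A pair $(r,y)\in K$ \emph{carries} the track $\tau$ if $\lambda_r(\tau)=0$, or if it is the end of a walk of the following form. The walk starts in $K$, its first edge is a $\tau$-reset of weight $\lambda_r(\tau)$, and each further edge is an $(i,j)$-transfer with $\tau\in J_{ij}$.
\end{definition}

After such a walk the position is $(r,\tau)$. By (\ref{eq:edge}), all its transitions in $\tS$ have degree at least $\lambda_r(\tau)$.

\begin{lemma}\label{lem:carry}
Suppose that $(r,y)\in K$ carries $*$ and $\tau$, and that $(r',y)\in K$. Then $\lambda_r(\tau)\le\lambda_{r'}(\tau)$.
\end{lemma}
\begin{IEEEproof}
We may assume that $r'\ne r$ and $\theta=\lambda_r(\tau)>0$. Form a run of $\tS$ from three pieces.
\begin{enumerate}
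\item Follow strong edges from $(r_0,y_0)$ to the start of the walk that carries $*$, and follow that walk to $(r,y)$.
\item Follow strong edges from $(r',y)$ to the start of the walk that carries $\tau$, and follow that walk to $(r,y)$.
\item Take the test $[r',\tau]$ from $y$ with degree $1$. This is possible by (\ref{s3}), since $\phi(r',y)=1$ and the test has degree $1$ at $r'$.
\end{enumerate}
This is a $\theta$-run. Its word has exactly one jump, a $*$-jump from $r$ to $r'$ at the first event of the second piece. Before the test, the position is $(r,\tau)$. By (G1), the plant also has a $\theta$-run on this word. By Lemma \ref{lem:run}, so has $\tR$. But $\tR$ takes the test from $\omega$, with degree $\lambda_{r'}(\tau)$.
\end{IEEEproof}

We can now show that sharing gives no net saving.

\begin{lemma}\label{lem:count}
$|Y(W)|\ge|V|$.
\end{lemma}
\begin{IEEEproof}
The words ``fresh'' and ``shared'' refer to $W$. Call a cell $r$ \emph{good} if some pair $(r,y)\in K$ carries all tracks, and \emph{bad} otherwise. We assign a set $Y_r\subseteq Y(W)$ to each cell.

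\emph{1) $r$ is good.} Let $Y_r=\{y\}$, where $(r,y)\in K$ carries all tracks. By Lemma \ref{lem:carry} and (F3), the state $y$ occurs in $K$ only with $r$.

\emph{2) $r$ is bad and not shared.} Then $r$ has at least two fresh pairs. Indeed, if it had only one, all reset edges from $K$ with target $r$ would end there. That pair would lie in $K$, by the $*$-resets, and would carry all tracks. Let $Y_r$ consist of the states of two fresh pairs. They occur in $W$ only with $r$.

\emph{3) $r$ is bad and shared.} Consider each parity $e$ for which $r$ has a good $i$-neighbor with $i$ of parity $e$. Choose one such neighbor $p=\mu_{ij}(r)$. From a pair of $p$ that carries all tracks, follow an $(i,j)$-transfer edge to a pair $(r,y_e)\in K$. Since $\lambda_p$ and $\lambda_r$ agree on $J_{ij}$, this pair carries all tracks in $J_{ij}$. By Lemma \ref{lem:carry}, (F3) and (F1), the state $y_e$ occurs in $K$ only with $r$ and possibly with the good cell $p$. Let $Y_r$ be the set of these states $y_e$. If there is one for each parity, they are distinct, since otherwise $r$ would be good by (F2).

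The sets $Y_r$ are pairwise disjoint. Each state of $Y_r$ occurs with $r$ in $W$, so the sets of case 2 meet no other set. In cases 1 and 3, each state of $Y_r$ occurs with $r$ in $K$, so the sets of case 1 meet no other set either. Finally, a state of case 3 occurs in $K$ with only one bad cell.

For each direction $i$, define
\[
w_i(r)=\begin{cases}
1,&r\text{ is good},\\
0,&r\text{ is bad, shared, with no good $i$-neighbor},\\
2,&\text{otherwise}.
\end{cases}
\]
There are $t/2$ directions of each parity. Hence, in all three cases,
\begin{equation}
t\,|Y_r|\ge\sum_{i=1}^t w_i(r).\label{eq:w}
\end{equation}

Consider a line in direction $i$, and let $Z$ be the set of its cells with $w_i=0$. These cells are shared, so $|Z|\le M/100$ by Lemmas \ref{lem:shared} and \ref{lem:W}. Every $i$-neighbor of a cell in $Z$ is bad. If it lies outside $Z$, it therefore has $w_i=2$. By Lemma \ref{lem:exp}, there are at least $|Z|$ such neighbors. Thus the average of $w_i$ on the line is at least $1$. Summing (\ref{eq:w}) over all cells gives $\sum_r|Y_r|\ge|V|$.
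\end{IEEEproof}

\begin{proposition}\label{prop:no}
If $\chi$ is unsatisfiable, then every supervisor for the target instance $(\tG,\tR)$ has at least $|V|+1$ states.
\end{proposition}
\begin{IEEEproof}
A supervisor $\tS$ with at most $|V|$ states satisfies all assumptions of this subsection. By Lemma \ref{lem:count}, $Y=Y(W)$. So every state of $\tS$ has positive marked degree.

The set of all triples $(r,u(*),r')$ touches every cell. By Proposition \ref{prop:color}, it satisfies $\Phi$. Each of these triples can be shown by two consecutive $*$-resets. By (D), some word of $*$-resets is therefore detected. The automaton $\tR$ has a $1$-run on this word, and hence so has $\tS$. Its last state has positive marked degree, which contradicts (N).
\end{IEEEproof}

\subsection{The Threshold and the Approximation Ratio}

The following theorem is our main result.

\begin{theorem}\label{thm:hard}
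For every $\varepsilon>0$ there is a constant $C$ with the following property. Let $k=k(n)$ be an integer with $1\le k\le n$, computable in time polynomial in $n$. Consider solvable target instances with an $n$-state specification and degrees in $\{0,\frac1k,\dots,1\}$, where the event set is part of the input. It is NP-hard to distinguish the cases
\[
\opt\le(1+\varepsilon)\log_{k+1}n+C\qquad\text{and}\qquad\opt=n .
\]
This holds even if the plant and the specification are deterministic and $\uc\equiv0$.
\end{theorem}
\begin{IEEEproof}
Choose an even $t$ such that
\[
\Big(\frac{t}{t-1}\Big)^2\,\frac{t+14}{t}\le1+\varepsilon .
\]
Apply the construction with $q=t$ and $\eta=1/100$. Here $n=M^t+1$ and $k=k(n)$. If $\chi$ is unsatisfiable, then $\opt=n$ by Proposition \ref{prop:no}.

Let $\chi$ be satisfiable. The minimality of $m$ in (\ref{eq:m}) gives $m\le\log_{k+1}M+\log_2m+2$. Since $\log_2m\le m/t+O_t(1)$, we obtain
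\[
m\le\frac{t}{t-1}\log_{k+1}M+O_t(1),
\]
uniformly in $k$. By Lemma \ref{lem:yes},
\begin{align*}
\opt&\le\frac{t}{t-1}(t+14)\,m+2t+1\\
&\le(1+\varepsilon)\,t\log_{k+1}M+O_t(1).
\end{align*}
It remains to note that $t\log_{k+1}M<\log_{k+1}n$.
\end{IEEEproof}

\begin{remark}
Theorems \ref{thm:easy} and \ref{thm:hard} concern the same task: given a promise on $\opt$, produce a supervisor with fewer states than the specification. The task is easy under the promise $\opt<\log_{k+1}n$. It is NP-hard under the promise $\opt\le(1+\varepsilon)\log_{k+1}n+C$. So the counting argument of Lemma \ref{lem:quot} has the optimal leading constant, unless $\mathrm{P}=\mathrm{NP}$. The case $k=1$ concerns crisp plants and specifications.
\end{remark}

Taking $k=\lceil n^\delta\rceil$ gives the following corollary.

\begin{corollary}\label{cor:const}
For every rational $\delta\in(0,1]$ there is a constant $s$ such that it is NP-hard to distinguish $\opt\le s$ from $\opt=n$, for solvable target instances with at most $\lceil n^\delta\rceil$ positive degrees and with the event set as part of the input.
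\end{corollary}

\begin{remark}
Unless $\mathrm{P}=\mathrm{NP}$, Corollary \ref{cor:const} needs both polynomially many degrees and an unbounded event set. If $k=n^{o(1)}$, then Theorem \ref{thm:easy} applies to every constant $s$ for large $n$. If the event set is fixed, the degrees of an $s$-state supervisor can be rounded down to those of $\tR_1^+$, as in Lemma \ref{lem:quot}. This leaves polynomially many candidates.
\end{remark}

Algorithm \ref{alg} saves very few states. The last theorem shows that a constant fraction cannot be guaranteed, even under a much stronger promise.

\begin{theorem}\label{thm:ratio}
Let $\varepsilon>0$, and let the event set be part of the input. For solvable instances with crisp deterministic plant and specifications and with $\uc\equiv0$, it is NP-hard to distinguish
\begin{enumerate}
\item $\opt\le2$ from $\opt\ge(1-\varepsilon)n$ for range instances;
\item $\opt\le3$ from $\opt\ge(1-\varepsilon)n$ for target instances.
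\end{enumerate}
Hence, unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm approximates $\opt$ within the factor $(\frac12-\varepsilon)n$ for range instances, or within $(\frac13-\varepsilon)n$ for target instances.
\end{theorem}
\begin{IEEEproof}
Use the construction with $t=q=2$ and $\eta=\min\{\varepsilon/2,1/100\}$, but omit the features and the transfers, so that $J=\{*\}$ and $L=1$. All automata are then crisp. The proofs of Lemmas \ref{lem:yes} and \ref{lem:shared} remain valid, as they use the features only through (\ref{eq:move}).

If $\chi$ is satisfiable, Lemma \ref{lem:yes} gives a supervisor with two states for $(\tG,\tR^-,\tR)$ and one with three states for $(\tG,\tR)$. If $\chi$ is unsatisfiable, a supervisor for either instance has more than $|V|$ states, or Lemma \ref{lem:shared} applies to $K$. So it has at least $(1-\eta)|V|$ states. This is at least $(1-\varepsilon)n$, because $n\le|V|+1$ and $M$ is large.

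An algorithm with either of the stated ratios would return at most $(1-2\varepsilon)n$ states in the satisfiable case, and would thus decide 3SAT.
\end{IEEEproof}

\begin{remark}
By Proposition \ref{prop:half}, the ratio $(n+1)/2$ is attained by testing one one-state candidate and otherwise returning $\tR_1^+$. For range control, this small addition to the algorithm of \cite{DQ} is therefore an asymptotically optimal approximation algorithm, unless $\mathrm{P}=\mathrm{NP}$.
\end{remark}

\section{Conclusion}

The supervisor of Deng and Qiu \cite{DQ} copies the specification. We have determined when an efficient algorithm can be guaranteed to do better. With $k$ positive degrees, a state can always be saved if the optimum is below $\log_{k+1}n$. With an unbounded event set, saving a state is NP-hard once the optimum may be as large as $(1+\varepsilon)\log_{k+1}n+O_\varepsilon(1)$. We have also found the asymptotically best approximation ratio for range control, assuming $\mathrm{P}\ne\mathrm{NP}$.

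Three questions remain open. We have not determined the lower-order terms of the threshold. For target control, the leading constant of the approximation ratio is only located between $1/3$ and $1/2$. Finally, our hard instances have polynomially many events, and we do not know the threshold for a fixed event set.

\appendix[Proof of Proposition \ref{prop:color}]

A \emph{constraint system} is a list of constraints on variables over a finite domain. Its \emph{value} is the largest fraction of constraints satisfied by one assignment. A \emph{label} of a constraint $c$ is an assignment to the variables of $c$ that satisfies $c$. We use the following low-error PCP theorem of Dinur, Fischer, Kindler, Raz and Safra \cite{DFKRS}; see also \cite[Theorem 1.5]{DHK}.

\begin{proposition}\label{prop:pcp}
For each $\beta\in(0,1)$, there are a constant $d$ and a polynomial-time map from 3CNF formulas of length $\nu$ to constraint systems with at most $d$ variables per constraint and domain size $2^{O(\log^\beta\nu)}$. Satisfiable formulas give value $1$, and unsatisfiable formulas give value at most $2^{-\Omega(\log^\beta\nu)}$.
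\end{proposition}

We need two lemmas. Let $\Xi$ be a set of pairs $(c,a)$, where $c$ is a constraint of a system $\Psi$ and $a$ is a label of $c$. We say that $\Xi$ \emph{excludes} these labels. We say that $\Xi$ \emph{refutes} $\Psi$ if some constraint $c$ has the following property. For every label $a$ of $c$, there are a variable $x$ of $c$ and a constraint $c_1$ containing $x$ such that $\Xi$ excludes all labels of $c_1$ that agree with $a$ at $x$. This condition is monotone in $\Xi$. The first lemma is the standard passage from short lists to a random assignment.

\begin{lemma}\label{lem:list}
Let each constraint of $\Psi$ have at most $d$ variables.
\begin{enumerate}
\item If $\Xi$ excludes no label induced by a given satisfying assignment of $\Psi$, then $\Xi$ does not refute $\Psi$.
\item Suppose that at least a fraction $\gamma$ of the constraints have at most $\ell\ge1$ labels not excluded by $\Xi$. If the value of $\Psi$ is below $\gamma\ell^{-d}$, then $\Xi$ refutes $\Psi$.
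\end{enumerate}
\end{lemma}
\begin{IEEEproof}
For 1), the labels induced by the assignment agree with each other and are not excluded.

For 2), call those constraints \emph{short}, and suppose that $\Xi$ does not refute $\Psi$. For each variable $x$ of a short constraint, fix a short constraint $c_x$ containing it. Let $\Lambda_x$ be the set of values at $x$ of the labels of $c_x$ that are not excluded, so $|\Lambda_x|\le\ell$. Since $\Psi$ is not refuted, each short constraint has a label $a$ with $a(x)\in\Lambda_x$ for all its variables $x$. Choose the values independently and uniformly from the sets $\Lambda_x$. Each short constraint is then satisfied with probability at least $\ell^{-d}$, which contradicts the bound on the value.
\end{IEEEproof}

The second lemma provides a small table. We write $[H]=\{1,\dots,H\}$.

\begin{lemma}\label{lem:table}
Let $H\ge q$ and $T=\lceil6q\ln H\rceil$. In time $H^{O(T)}$ one can compute $g:[H]\times[H]\to\Z_q$ for which no configuration of the following kind exists: distinct $\kappa_1,\dots,\kappa_T\in[H]$; elements $\kappa'_1,\dots,\kappa'_T\in[H]\setminus\{\kappa_1,\dots,\kappa_T\}$; distinct $a_1,\dots,a_T\in[H]$; and arbitrary $b_1,\dots,b_T\in[H]$ and $u_1,\dots,u_T\in\Z_q$, such that
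\begin{equation}
g(\kappa_i,a_j)+u_i\ne g(\kappa'_i,b_j)\quad\text{for all }i,j.\label{eq:conf}
\end{equation}
\end{lemma}
\begin{IEEEproof}
Choose $g$ uniformly at random. The $T^2$ entries on the left of (\ref{eq:conf}) are distinct from each other and from all entries on the right. So (\ref{eq:conf}) has probability $(1-1/q)^{T^2}\le H^{-6T}$. There are at most $H^{5T}$ configurations, and the expected number that satisfy (\ref{eq:conf}) is below $1$.

Now fix the entries one at a time by the method of conditional expectations \cite{AS}. Each left entry occurs in just one condition of a configuration, so its conditions form a disjoint union of stars. Its conditional probability can therefore be computed in time polynomial in $T$.
\end{IEEEproof}

The table can be computed in polynomial time only when it has far fewer rows than there are cells. We therefore first hash the cells to the rows, in the spirit of two-level hashing \cite{FKS}. The hash function is selected by a label of a second constraint system, which has a much smaller domain.

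\emph{Parameters.} Pad $\chi$ so that its length $\nu$ is sufficiently large, and let $\gamma=\eta/3$. Apply Proposition \ref{prop:pcp} with $\beta=1/2$ and with $\beta=1/4$ to obtain systems $\Psi$ and $\Psi'$, respectively. Let $d$ bound both arities.

A \emph{block} is a pair $(c,c')$ of constraints of $\Psi$ and $\Psi'$. Let $N$ be the number of blocks. By repeating all constraints of $\Psi$ equally often, we may assume $N\ge\nu$. Put $M=2N^3$. Number the blocks by $\Z_N$, and place the cell $r$ in block $r_1+\dots+r_t\bmod N$. Every line has exactly $M/N$ cells in each block.

Choose a prime field $\F$ of size $2^{O(\log^{1/4}\nu)}$, large enough to identify the labels of each constraint of $\Psi'$ with distinct elements of $\F$. Choose $H=2^{O(\log^{1/2}\nu)}$ with $H\ge q$, large enough to identify $\F^2$, and also the labels of each constraint of $\Psi$, with subsets of $[H]$. Take $T$ and $g$ from Lemma \ref{lem:table}. Then $T=O(\log^{1/2}\nu)$, and the running time $H^{O(T)}$ is polynomial in $\nu$.

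Assign to the cells distinct polynomials $P_r$ over $\F$ with coefficients $0$ and $1$ and degree below $\Delta=\lceil t\log_2M\rceil=O(\log\nu)$. For a cell $r$ in block $(c,c')$ and labels $a$ of $c$ and $a'$ of $c'$, put
\[
\kappa_r(a')=(a',P_r(a')),\qquad h_r(a,a')=g(\kappa_r(a'),a).
\]

\emph{The formula.} Let $E$ be a set of triples. A label pair $(a,a')$ of a block $B$ is \emph{contradicted} if there is a block $\hat B$, possibly equal to $B$, with the following property. For every label pair $(b,b')$ of $\hat B$, some $(r,u,r')\in E$ with $r$ in $B$ and $r'$ in $\hat B$ satisfies
\[
h_r(a,a')+u=h_{r'}(b,b').
\]
For a constraint $c'$ of $\Psi'$ and a label $a'$ of $c'$, let $\Xi(c',a')$ consist of all $(c,a)$ such that the label pair $(a,a')$ of the block $(c,c')$ is contradicted. Let $\Xi'$ consist of all $(c',a')$ such that $\Xi(c',a')$ refutes $\Psi$. Define
\[
\Phi(E)=1\iff E\ne\emptyset\ \text{ and }\ \Xi'\text{ refutes }\Psi'.
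\]
This definition has a constant number of nested quantifiers, each of polynomial range, and membership in $E$ occurs only positively. Expanding the quantifiers gives a monotone formula in polynomial time. Clearly $\Phi(\emptyset)=0$.

\emph{Proof of part 1).} Fix satisfying assignments of $\Psi$ and $\Psi'$, and call the labels they induce \emph{true}. Let $h(r)$ be the value of $h_r$ at the true label pair of the block of $r$, and take $E=E_h$. No true label pair is contradicted, as one sees by choosing the true label pair of $\hat B$. Hence, for a true label $a'$ of $c'$, the set $\Xi(c',a')$ excludes no true label. By Lemma \ref{lem:list}, it does not refute $\Psi$. So $\Xi'$ excludes no true label, and it does not refute $\Psi'$. Thus $\Phi(E_h)=0$.

\emph{Proof of part 2).} Let $\chi$ be unsatisfiable and $\Phi(E)=0$. Call a block \emph{heavy} if $E$ touches at least $3TN$ of its cells.

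Consider a heavy block $B=(c,c')$. For each touched cell of $B$, choose one triple of $E$ that starts with it. At least $3T$ of these triples end in one block $\hat B$; keep $3T$ of them. Join two of these if one ends in the cell with which the other starts. Every subgraph of the resulting graph has no more edges than vertices, so the graph is $3$-colorable. We thus obtain triples $(r_i,u_i,r'_i)\in E$, $1\le i\le T$, with distinct cells $r_i$ in $B$ and cells $r'_i$ in $\hat B$, such that no $r'_i$ is among $r_1,\dots,r_T$.

Call a label $a'$ of $c'$ \emph{exceptional} for $B$ if the polynomials of two distinct cells of these triples agree at $a'$. There are at most $2T^2\Delta$ exceptional labels.

Let $a'$ be a label that is not exceptional, and let $b'$ be any label of the second constraint of $\hat B$. The keys $\kappa_{r_i}(a')$ are distinct. Every key $\kappa_{r'_i}(b')$ differs from all of them: in the first entry if $b'\ne a'$, and in the second entry if $b'=a'$. By Lemma \ref{lem:table}, fewer than $T$ labels $a$ of $c$ admit a label $b$ with
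\[
h_{r_i}(a,a')+u_i\ne h_{r'_i}(b,b')\quad\text{for all }i .
\]
If $(a,a')$ is not contradicted, these inequalities hold for some $(b,b')$. Summing over $b'$, we see that at most $|\F|T$ labels of $c$ are not excluded by $\Xi(c',a')$.

Suppose that at least $2\gamma N$ blocks are heavy. Call $c'$ \emph{rich} if $(c,c')$ is heavy for at least a fraction $\gamma$ of the constraints $c$. Then at least a fraction $\gamma$ of the constraints of $\Psi'$ are rich.

Fix a rich $c'$. At most $4T^2\Delta$ of its labels are exceptional for more than half of its heavy blocks. Let $a'$ be any other label. Then at least a fraction $\gamma/2$ of the constraints of $\Psi$ have at most $|\F|T$ labels not excluded by $\Xi(c',a')$. The value of $\Psi$ is at most $2^{-\Omega(\log^{1/2}\nu)}$, whereas
\[
\tfrac{\gamma}{2}\,(|\F|T)^{-d}\ge2^{-O(\log^{1/4}\nu)}.
\]
By Lemma \ref{lem:list}, $\Xi(c',a')$ refutes $\Psi$. That is, $\Xi'$ excludes $a'$.

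Every rich constraint therefore has at most $4T^2\Delta=O(\log^2\nu)$ labels not excluded by $\Xi'$. The value of $\Psi'$ is at most $2^{-\Omega(\log^{1/4}\nu)}$, which is below $\gamma(4T^2\Delta)^{-d}$. By Lemma \ref{lem:list}, $\Xi'$ refutes $\Psi'$. Since $E\ne\emptyset$, this contradicts $\Phi(E)=0$.

Hence fewer than $2\gamma N$ blocks are heavy. They contain at most $2\gamma M$ cells of any line. The other blocks together contain at most $3TN^2$ touched cells. This is at most $\gamma M$, because $M=2N^3$ and $T=o(N)$. So $E$ touches at most $3\gamma M=\eta M$ cells of each line, which completes the proof. \hfill$\blacksquare$

\end{document}
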